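\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{remark}[defi]{Remark}
\newtheorem{ass}[defi]{Assumption}
\newtheorem{problem}[defi]{Problem}
\newtheorem{alg}[defi]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Fast non-overshooting tracking for switched linear systems:\\ an exact test for bounded undershoot\\ and undecidability without the bound}
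\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider set-point tracking for continuous-time switched linear MIMO systems with a common output matrix and a common steady state. The switching is arbitrary, and the state and the active subsystem are measured. We ask whether the whole state can be made to converge at every prescribed rate without output overshoot.
If the undershoot, measured against the prescribed exponential, has to stay bounded as the rate grows, the answer is given by a subspace recursion with at most as many steps as there are states. This holds for any number of subsystems. When the test fails, no causal controller succeeds from any initial state outside a proper subspace. When it is passed, one switched linear controller makes the tracking error follow the prescribed exponential to any desired accuracy. Overshoot is then excluded outside an arbitrarily thin cone around the initial states with a vanishing error component. For two subsystems this controller can be a static state feedback, computed from a linear matrix inequality.
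If the bound on the undershoot is dropped, the problem becomes algorithmically undecidable, even for a pair of single-output subsystems without invariant zeros that can be stabilised at every rate.
\end{abstract}

\section{Introduction}

Switched linear systems model plants whose dynamics change abruptly between several operating regimes. Their stability and stabilisation under arbitrary switching are treated in several monographs, e.g.\ \cite{Lib03,BM15}. Much less is known about the transients that can be guaranteed when the switching is not under the designer's control. This paper concerns the classical requirement that the outputs reach a set-point quickly and without overshoot.

For linear time-invariant (LTI) systems, \cite{SN10} obtains non-overshooting responses by assigning only a few modes to each output, and \cite{NTSF} characterises globally monotonic tracking. In \cite{KB06} overshoot is avoided by backstepping for systems in strict-feedback form. Whether an LTI system can be made arbitrarily fast without output peaking is the subject of \cite{FG78,Kim81}. This question is closely tied to almost invariant subspaces and to the strongly reachable subspace \cite{Wil81,TSH01}.

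For switched systems, \cite{HGWTR} achieves stability by rectification, that is, by giving the closed-loop subsystems a common basis of eigenvectors. Wulff, Honecker, Schmid and Reger \cite{WHSR} combine this with the method of \cite{SN10}. They treat two subsystems with $n$ states, $m$ inputs and $p$ outputs, where $n+p<2m$, and assign at most three modes to each output. Their structural condition is sufficient for non-overshooting tracking from a set of initial states that results from the chosen eigenvectors. Larger numbers of subsystems are left open. Subsequent work extends rectification to more subsystems and to data-driven design \cite{SGHW,GSHW}. These results do not tell whether a failure of the design is due to the method or to the plant.

Arbitrarily fast stabilisation, without outputs, is characterised for discrete-time switched systems by a subspace recursion in \cite{PAG}. Sufficient conditions in continuous time are given in \cite{LPE}. On the negative side, \cite{SLL} shows that uniform stability of autonomous continuous-time switched systems is undecidable.

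In this paper we determine what the plant permits. We keep the setting of \cite{WHSR}, with a common output matrix, a common steady state and a measured switching signal. We admit any number of subsystems and any causal controller whose input is bounded uniformly over the switching signals. The whole state is required to converge at an arbitrarily prescribed rate $\alpha$. There are two main results.

Theorem~\ref{thm:main} gives a necessary and sufficient structural condition for non-overshooting tracking within an envelope $\mu e^{-\alpha t}$, where $\mu$ does not depend on $\alpha$. Under this condition a single linear controller keeps the tracking error $y(t)$ within $\varepsilon e^{-\alpha t}|x_0|$ of $e^{-\alpha t}y(0)$, for all initial deviations $x_0$ from the steady state and all switching signals. For two subsystems static linear feedback suffices. For this task the control law of \cite{WHSR} is therefore as powerful as any nonlinear controller with memory, although it may have to be designed without common eigenvectors. The inequality $n+p<2m$ turns out to be the exact threshold for generic pairs with $m<n$.

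Theorem~\ref{thm:undec} shows that no computable necessary and sufficient condition exists once $\mu$ may depend on $\alpha$. This holds for pairs that satisfy the standing assumptions of \cite{WHSR}. In contrast to \cite{SLL}, stability is not the source of the difficulty, since all systems in the proof can be stabilised at every rate.

Several known ideas enter the proofs. For one subsystem our recursion is the classical algorithm for the strongly reachable subspace \cite{TSH01}. Its extension in \cite{BBS03} takes sums over the subsystems, whereas ours takes an intersection over their convex combinations. We use elimination and duality for linear matrix inequalities \cite{BEFB94}, a set-theoretic form of robust backstepping \cite{FK96}, and the realisation of invariant polytopes by linear dynamic controllers \cite{BMS07,BM15}. The undecidability proof starts from probabilistic automata \cite{BC03}, and its first step follows the idea behind the undecidability of common invariant cones \cite{Pro10}.

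Section~\ref{sec:problem} states the two tracking problems. Section~\ref{sec:structure} introduces the structural test and the performance limitation caused by its failure. Section~\ref{sec:design} develops two feedback designs. The main results are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Two results quoted from the literature are stated in the Appendix.

\section{Problem Definition}\label{sec:problem}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $R^+$ is the pseudo-inverse of a matrix $R$. The unit sphere of a subspace $\cW$ is denoted by $\Sph(\cW)$.

\subsection{Switched linear system and common steady state}

Let $\cI=\{1,\dots,N\}$ and consider
\begin{equation}\label{eq:sys}
\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad y(t)=Cx(t),\qquad x(0)=x_0 .
\end{equation}
Here $A_q\in\R^{n\times n}$, each $B_q\in\R^{n\times m}$ has full column rank, and $C\in\R^{p\times n}$ has full row rank $p\ge1$. A \emph{switching signal} is a right-continuous function $\sigma:[0,\infty)\to\cI$ with finitely many jumps on bounded intervals.

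\begin{ass}\label{ass:ss}
For the reference $r\in\R^p$ there are $x_{\rm ss}$ and $u_{q,\rm ss}$ such that $Cx_{\rm ss}=r$ and $A_qx_{\rm ss}+B_qu_{q,\rm ss}=0$ for all $q\in\cI$.
\end{ass}

The deviations $x-x_{\rm ss}$, $u-u_{\sigma,\rm ss}$ and $y-r$ again satisfy \eqref{eq:sys}. From now on $x$, $u$ and $y$ denote these deviations, so that \emph{$y$ is the tracking error}. An initial state is called \emph{regular} if $y_k(0)\ne0$ for all $k\in\{1,\dots,p\}$.

\subsection{Controllers}

\begin{defi}\label{def:controller}
A \emph{controller} for the initial state $x_0$ assigns to each switching signal a locally integrable input $u$, in such a way that $\sigma|_{[0,t)}$ determines $u|_{[0,t)}$ for every $t$. It has \emph{rate} $\alpha\ge0$ if there is a constant $K$ with
\[
|x(t)|+|u(t)|\le Ke^{-\alpha t}\qquad\text{for all $t\ge0$ and all $\sigma$.}
\]
A controller of rate $0$ is called \emph{bounded}.
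\end{defi}

This allows nonlinear and time-varying feedback with memory, tuned to the particular $x_0$. The constant $K$ is not restricted. Our impossibility results hold for this whole class. Our designs are \emph{linear controllers}
\begin{equation}\label{eq:lin}
\dot x_c=A^c_{\sigma}x_c+B^c_{\sigma}x,\qquad u=F^c_{\sigma}x_c+F_\sigma x
\end{equation}
of finite order. Order zero gives the \emph{static feedback} $u=F_\sigma x$. We say that \eqref{eq:lin} \emph{stabilises at rate $\alpha$} if $|(x,x_c)(t)|\le Ke^{-\alpha t}|(x,x_c)(0)|$ for some $K$ and all initial values and switching signals.

\subsection{Set-point tracking at arbitrary rates}

\begin{problem}{\bf Fast non-overshooting tracking.}\label{prob:free}\\
Given a regular $x_0$, find for every $\alpha>0$ a controller of rate $\alpha$ such that $y_k(t)/y_k(0)\ge0$ for all $k$, $t$ and $\sigma$.
\end{problem}

A solution of Problem~\ref{prob:free} may first drive the output far away from the reference, and the more so the faster it is. The second problem excludes this.

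\begin{problem}{\bf Fast non-overshooting tracking with bounded undershoot.}\label{prob:bounded}\\
Given a regular $x_0$, find a constant $\mu$ and, for every $\alpha>0$, a controller of rate $\alpha$ such that
\begin{equation}\label{eq:envelope}
0\le y_k(t)/y_k(0)\le\mu e^{-\alpha t}\qquad\text{for all $k$, $t$ and $\sigma$.}
\end{equation}
\end{problem}

Our designs for Problem~\ref{prob:bounded} achieve, for any prescribed $\varepsilon>0$,
\begin{equation}\label{eq:shape}
|y(t)-e^{-\alpha t}y(0)|\le\varepsilon e^{-\alpha t}|x_0|\qquad\text{for all $x_0\in\R^n$, $t\ge0$ and $\sigma$.}
\end{equation}
This gives $0<y_k(t)/y_k(0)<2e^{-\alpha t}$ for all initial states in
\begin{equation}\label{eq:X0}
\mathcal X_\varepsilon:=\big\{x_0\in\R^n:\ |(Cx_0)_k|>\varepsilon|x_0|\ \text{ for all $k$}\big\}.
\end{equation}
As $\varepsilon\to0$ these sets exhaust the regular initial states.

\section{Structural analysis of switched linear systems}\label{sec:structure}

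Let $\Delta=\{\theta\in\R^N:\theta_q\ge0,\ \sum_q\theta_q=1\}$. For $\theta\in\Delta$ put
\[
A_\theta:=\sum_{q}\theta_qA_q,\qquad \cB_\theta:=\sum_{q:\,\theta_q>0}\im B_q .
\]

\begin{defi}\label{def:S}
For a subspace $\cT\subset\R^n$ let
\begin{equation}\label{eq:Phi}
\Phi(\cT):=\bigcap_{\theta\in\Delta}\big(\cT+A_\theta(\cT\cap\ker C)+\cB_\theta\big).
\end{equation}
Define $\cS_0:=\{0\}$, $\cS_{j+1}:=\Phi(\cS_j)$ and $\cS^*:=\cS_n$. A vector $\psi$ is \emph{$\cT$-critical} if it is orthogonal to $\cT+A_\theta(\cT\cap\ker C)+\cB_\theta$ for some $\theta\in\Delta$.
\end{defi}

The map $\Phi$ is monotone and $\cT\subset\Phi(\cT)$. Hence $\cS^*$ is its smallest fixed point. Moreover $\Phi(\cT)^\perp$ is the span of the $\cT$-critical vectors, and $\cS_1=\bigcap_q\im B_q$. Our structural test is the condition $\cS^*=\R^n$.

\begin{remark}\label{rem:compute}
The test is a first-order statement over the reals, so it is decidable for rational data by the Tarski--Seidenberg theorem. For $N=2$ each step is a finite intersection. For $\theta=(1-s,s)$ with $0<s<1$, the subspace in \eqref{eq:Phi} is the image of a matrix pencil $G(s)$, say of normal rank $\varrho$. It suffices to use the two vertices of $\Delta$, the at most $n$ points of $(0,1)$ at which the rank drops, and $n+1$ other points of $(0,1)$. Indeed, the minors of order $\varrho+1$ of $[G(s)\ \ x]$ have degree at most $n$. If they vanish at $n+1$ points, then $x\in\im G(s)$ wherever $G(s)$ has rank $\varrho$.
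\end{remark}

We now show that a failure of the test limits every controller. The unfavourable switching signals are provided by the following lemma.

\begin{lemma}\label{lem:adversary}
Fix a bounded controller, a function $f:\R^n\to\R$ and a non-empty compact set $\cG\subset\R^n$, and let $\nu(x)=\max_{\psi\in\cG}\psi^\top x$. Suppose that for every state $x$ attained under this controller there are $\psi\in\cG$ and $q\in\cI$ with
\begin{equation}\label{eq:choice}
\psi^\top x=\nu(x),\qquad \psi^\top B_q=0,\qquad \psi^\top A_qx\ge f(x).
\end{equation}
Then there is a constant $K$ such that, for every $\tau>0$, some switching signal yields
\[
\nu(x(t_{i+1}))\ge\nu(x(t_i))+\tau f(x(t_i))-K\tau^2,\qquad t_i=i\tau,\quad i=0,1,\dots
\]
\end{lemma}

\begin{proof}
If $\sigma$ is defined on $[0,t_i)$, then $x(t_i)$ is determined. Choose $\psi$ and $q$ for this state and put $\sigma=q$ on $[t_i,t_{i+1})$. Then
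\[
\nu(x(t_{i+1}))\ge\psi^\top x(t_{i+1})=\nu(x(t_i))+\int_{t_i}^{t_{i+1}}\psi^\top A_qx(t)\,dt .
\]
The claim follows because $\dot x$ is bounded uniformly in $t$ and $\sigma$.
\end{proof}

\begin{prop}\label{prop:limit}
Let $\cS^*\ne\R^n$. There are a seminorm $\nu$ with kernel $\cS^*$ and a number $\lambda>0$, both depending only on the system, with the following property. If $x_0$ is regular and a controller of rate $\alpha>\lambda$ achieves \eqref{eq:envelope}, then
\begin{equation}\label{eq:limit}
\mu\ \ge\ \Big(\frac{\alpha}{\lambda}-1\Big)\frac{\nu(x_0)}{|Cx_0|}.
\end{equation}
\end{prop}

\begin{proof}
Since $\Phi(\cS^*)=\cS^*$, the space $(\cS^*)^\perp$ has a basis of $\cS^*$-critical vectors $\psi_j$, with weights $\theta^j\in\Delta$. Let $\cG=\{\pm\psi_j\}$, so that $\nu(x)=\max_j|\psi_j^\top x|$. The vector $A_{\theta^j}^\top\psi_j$ lies in $(\cS^*\cap\ker C)^\perp=(\cS^*)^\perp+\im C^\top$. Hence there is $\lambda>0$ with
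\[
|\psi_j^\top A_{\theta^j}x|\le\lambda\big(\nu(x)+|Cx|\big)\qquad\text{for all $j$ and $x$.}
\]
Given $x$, choose $\psi=\pm\psi_j$ with $\psi^\top x=\nu(x)$, and choose $q$ to maximise $\psi^\top A_qx$ among the indices with $\theta^j_q>0$. Then \eqref{eq:choice} holds with $f(x)=-\lambda(\nu(x)+|Cx|)$.

Suppose that a bounded controller achieves $|y(t)|\le\rho(t)$ for all $\sigma$, where $\rho$ is continuous. Apply Lemma~\ref{lem:adversary} with $\tau=T/l<1/\lambda$, $l\in\mathbb N$. Iteration gives
\[
\nu(x_0)\le(1-\lambda\tau)^{-l}\nu(x(T))+\sum_{i=0}^{l-1}(1-\lambda\tau)^{-i-1}\big(\lambda\tau\rho(t_i)+K\tau^2\big)
\]
for some switching signal. Letting $l\to\infty$ we obtain
\begin{equation}\label{eq:finiteT}
\nu(x_0)\le e^{\lambda T}\sup_\sigma\nu(x(T))+\lambda\int_0^Te^{\lambda t}\rho(t)\,dt .
\end{equation}
Now take $\rho(t)=\mu|Cx_0|e^{-\alpha t}$ and let $T\to\infty$.
\end{proof}

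\begin{remark}
The limitation does not depend on the exponential form of \eqref{eq:envelope}. Take $\rho$ constant and $T\to0$ in \eqref{eq:finiteT}. It follows that no $x_0\notin\cS^*$ can be brought arbitrarily close to the steady state in arbitrarily short time while the output obeys a fixed bound.
\end{remark}

\section{Feedback design for switched linear systems}\label{sec:design}

Rectification asks for $A_qV+B_qW_q=V\Lambda_q$ with an invertible $V$ and diagonal $\Lambda_q$. We relax this in two ways. The first design makes $\Lambda_q$ block triangular and yields static feedback. The second allows more than $n$ columns and yields dynamic feedback.

\subsection{Assignment of a common left eigenspace}

Let the columns of $U_q$ be an orthonormal basis of $\ker B_q^\top$. For $\beta,\delta>0$ consider the linear matrix inequality (LMI)
\begin{equation}\label{eq:LMI}
\begin{gathered}
Q\succ0,\qquad CQC^\top\prec\delta I,\\
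U_q^\top\big((A_q+\beta I)Q+Q(A_q+\beta I)^\top\big)U_q\prec-3I,\qquad q\in\cI .
\end{gathered}
\end{equation}
If $m=n$ or $p=n$, some matrices below are empty and the usual conventions apply.

\begin{prop}\label{prop:static}
Let $N$ be arbitrary and $0<\alpha<\beta$. Suppose that \eqref{eq:LMI} is feasible for every $\delta>0$. Then for every $\varepsilon>0$ there is a static feedback that stabilises at rate $\alpha$ and achieves \eqref{eq:shape}.
\end{prop}

\begin{proof}
Let $a=\beta+\max_q\|A_q\|$ and $E=C^+$. Then $CE=I$, and $\Pi=I-EC$ is the orthogonal projector onto $\ker C$. Let $Q$ solve \eqref{eq:LMI} for some $\delta\le\min\{1,1/(2a\|E\|^2)\}$.

\emph{Step 1: a solution of rank $n-p$.} Put
\begin{equation}\label{eq:PL}
P=\Big(Q+\frac{\Pi}{2a}\Big)^{-1},\qquad D=(E^\top PE)^{-1},\qquad L=DE^\top P .
\end{equation}
Then $LE=I$, and $EL$ is the $P$-orthogonal projector onto $\im E$. Let the columns of $V$ be a basis of $\ker L$ with $V^\top PV=I$. Then $[E\ \ V]$ is invertible and $VV^\top P=I-EL$, that is,
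\begin{equation}\label{eq:VV}
VV^\top=Q+\frac{\Pi}{2a}-EDE^\top .
\end{equation}
Multiplication by $C$ and $C^\top$ gives $CVV^\top C^\top+D=CQC^\top\prec\delta I$. Hence
\begin{equation}\label{eq:small}
\|CV\|\le\sqrt\delta,\qquad \|D\|\le\delta .
\end{equation}
By \eqref{eq:VV} we have $\|VV^\top-Q\|\le1/a$. Define
\[
R_q=U_q^\top V,\qquad S_q=U_q^\top(A_q+\beta I)V,\qquad T_q=U_q^\top(A_q+\alpha I)E .
\]
Replacing $Q$ by $VV^\top$ changes the last left-hand side of \eqref{eq:LMI} by at most $2$ in norm. Therefore
\[
S_qR_q^\top+R_qS_q^\top\preceq-I .
\]
In particular $R_q$ has full row rank, and $R_qR_q^+=I$.

\emph{Step 2: the feedback.} Let
\[
J_q=R_q^+S_q-(I-R_q^+R_q)S_q^\top(R_q^+)^\top .
\]
Then $R_qJ_q=S_q$. Since $R_q^+R_q$ is symmetric,
\begin{equation}\label{eq:J}
J_q+J_q^\top=R_q^+\big(S_qR_q^\top+R_qS_q^\top\big)(R_q^+)^\top\preceq-R_q^+(R_q^+)^\top .
\end{equation}
Put
\begin{equation}\label{eq:F}
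\Lambda_q=\begin{bmatrix}-\alpha I&0\\ R_q^+T_q&J_q-\beta I\end{bmatrix},\qquad
F_q=B_q^+\Big([E\ \ V]\,\Lambda_q\,[E\ \ V]^{-1}-A_q\Big).
\end{equation}
We have
\[
U_q^\top\big([E\ \ V]\Lambda_q-A_q[E\ \ V]\big)=\big[\,R_qR_q^+T_q-T_q\quad R_qJ_q-S_q\,\big]=0 .
\]
As $\ker U_q^\top=\im B_q$, it follows that $(A_q+B_qF_q)[E\ \ V]=[E\ \ V]\Lambda_q$. In particular the rows of $L$ are common left eigenvectors for the eigenvalue $-\alpha$.

\emph{Step 3: the response.} Write $x(t)=e^{-\alpha t}(Eg+V\zeta(t))$. Then $g=Lx_0$ is constant and
\[
\dot\zeta=\big(J_\sigma-(\beta-\alpha)I\big)\zeta+R_\sigma^+T_\sigma g .
\]
With $\omega=(R_\sigma^+)^\top\zeta$, inequality \eqref{eq:J} gives
\[
\frac{d}{dt}|\zeta|^2\le-2(\beta-\alpha)|\zeta|^2-|\omega|^2+2\omega^\top T_\sigma g
\le-2(\beta-\alpha)|\zeta|^2+a^2\|E\|^2|g|^2 .
\]
The number $|\zeta(0)|$ is the distance of $x_0$ from $\im E$ in the norm defined by $P$. Since $x_0-\Pi x_0\in\im E$ and $P^{1/2}\Pi P^{1/2}\preceq2aI$, we get
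\[
|\zeta(0)|\le|P^{1/2}\Pi x_0|\le\sqrt{2a}\,|x_0| .
\]
Further, $g=Cx_0-CV\zeta(0)$ gives $|g|\le(\|C\|+\sqrt{2a})|x_0|$. Hence $|\zeta(t)|\le c_0|x_0|$ for all $t$ and $\sigma$, with a constant $c_0$ that does not depend on $\delta$. This proves stability at rate $\alpha$. Finally, by \eqref{eq:small},
\[
|e^{\alpha t}y(t)-y(0)|=|CV(\zeta(t)-\zeta(0))|\le2c_0\sqrt\delta\,|x_0| ,
\]
which is \eqref{eq:shape} for small $\delta$.
\end{proof}

For pairs the structural test implies feasibility of the LMI. The reason is that two positive semidefinite matrices can be diagonalised simultaneously.

\begin{prop}\label{prop:pairs}
If $N=2$ and $\cS^*=\R^n$, then \eqref{eq:LMI} is feasible for all $\beta,\delta>0$.
\end{prop}

\begin{proof}
Suppose that \eqref{eq:LMI} is infeasible, and write $\hat A_q=A_q+\beta I$. For symmetric $Q$ and real $s$ consider the block diagonal matrix with blocks
\[
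Q,\qquad s\delta I-CQC^\top,\qquad -U_q^\top(\hat A_qQ+Q\hat A_q^\top)U_q-3sI\quad(q=1,2).
\]
If it were positive definite, then $s>0$ and $Q/s$ would solve \eqref{eq:LMI}. So these matrices form a linear space that misses the open cone of positive definite matrices. By separation, this space is orthogonal to a non-zero block diagonal matrix with positive semidefinite blocks $\Xi,\Gamma,\Theta_1,\Theta_2$. With $Z_q=U_q\Theta_qU_q^\top$, orthogonality means
\begin{equation}\label{eq:dual}
\Xi=C^\top\Gamma C+\sum_{q=1}^2(\hat A_q^\top Z_q+Z_q\hat A_q),\qquad \delta\tr\Gamma=3\tr(Z_1+Z_2).
\end{equation}
Here $Z_1+Z_2\ne0$, since otherwise all four blocks would vanish. Thus $\cT=\ker(Z_1+Z_2)$ is a proper subspace.

Factor $Z_1+Z_2=\Psi\Psi^\top$ with $\Psi$ of full column rank. Then $Z_1=\Psi D_1\Psi^\top$ with $0\preceq D_1\preceq I$. After multiplying $\Psi$ on the right by an orthogonal matrix, $D_1$ is diagonal. The columns $\psi_j$ of $\Psi$ are a basis of $\cT^\perp$, and
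\[
Z_q=\sum_j\theta_q^j\,\psi_j\psi_j^\top\qquad\text{with }\theta^j\in\Delta .
\]
From $B_q^\top Z_qB_q=0$ we get $\psi_j\perp\cB_{\theta^j}$. Let $x\in\cT\cap\ker C$. Then $Z_1x=Z_2x=0$, so \eqref{eq:dual} gives $x^\top\Xi x=0$ and therefore $\Xi x=0$. This reads
\[
0=\sum_qZ_qA_qx=\sum_j\psi_j\,\big(\psi_j^\top A_{\theta^j}x\big).
\]
By linear independence, $\psi_j^\top A_{\theta^j}x=0$ for all $j$. So every $\psi_j$ is $\cT$-critical and $\Phi(\cT)=\cT$. Hence $\cS^*\subset\cT\ne\R^n$, a contradiction.
\end{proof}

\subsection{Assignment of a common polytope}

Proposition~\ref{prop:pairs} is false for $N=3$, see Section~\ref{sec:ex3}. We therefore replace ellipsoids by general convex sets. These need not be symmetric or contain the origin, which will be important in Section~\ref{sec:undec}. Fix $\beta>0$, write $\hat A_q=A_q+\beta I$, and let $\cI(\psi)=\{q\in\cI:\psi^\top B_q=0\}$.

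\begin{defi}
Let $\Omega\subset\R^n$ be non-empty, compact and convex, and let $\Omega[\psi]$ be the set of maximisers of $\psi^\top x$ over $\Omega$. We call $\Omega$ \emph{inward} at the unit vector $\psi$ if
\[
\psi^\top\hat A_qx<0\qquad\text{for all }x\in\Omega[\psi]\text{ and }q\in\cI(\psi).
\]
We call $\Omega$ \emph{round} if it has interior points, is strictly convex, and has a unique outer unit normal at each boundary point.
\end{defi}

For a round set, $\Omega[\psi]$ is a single point, and $\psi\mapsto\Omega[\psi]$ is a homeomorphism of the unit sphere onto $\partial\Omega$.

Being inward is an open condition on the pair $(\Omega,\psi)$, where sets are compared in the Hausdorff metric. Indeed, let $(\Omega_i,\psi_i)\to(\Omega,\psi)$, and let the condition be violated by $x_i$ and $q_i$. Along a subsequence, $q_i=q\in\cI(\psi)$ and $x_i\to x\in\Omega[\psi]$, so it is violated in the limit. Together with Lemma~\ref{lem:round}, this shows that a set which is inward on a compact set of unit vectors lies in the interior of arbitrarily close round sets with the same property.

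The next lemma is the backstepping step. It removes all non-critical vectors from consideration, at an arbitrarily small cost in the output.

\begin{lemma}\label{lem:extend}
Let $\cT\ne\R^n$ be a subspace and let $\cO\subset\R^p$ be open and convex. Let $\cK\subset\Sph(\cT^\perp)$ be a closed, possibly empty set that contains all $\cT$-critical unit vectors. If $\Omega$ is inward on $\cK$ and $C\Omega\subset\cO$, then there is a compact convex $\Omega'\supset\Omega$ that is inward on $\Sph(\cT^\perp)$ and satisfies $C\Omega'\subset\cO$.
\end{lemma}

\begin{proof}
Choose a round $\tilde\Omega$ that contains $\Omega$ in its interior, satisfies $C\tilde\Omega\subset\cO$ and is inward on $\cK$. It is then inward on a relatively open set $\mathcal N$ with $\cK\subset\mathcal N\subset\Sph(\cT^\perp)$.

Let $\psi_0\in\Sph(\cT^\perp)\setminus\mathcal N$. As $\psi_0$ is not critical, no convex combination of the functionals $\psi_0^\top A_q$, $q\in\cI(\psi_0)$, vanishes on $\cT\cap\ker C$. By separation there is $\eta_0\in\cT\cap\ker C$ with $\psi_0^\top A_q\eta_0<-1$ for all $q\in\cI(\psi_0)$. If $\cI(\psi_0)$ is empty we take $\eta_0=0$. For $\psi$ near $\psi_0$ these inequalities persist and $\cI(\psi)\subset\cI(\psi_0)$.

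Cover $\Sph(\cT^\perp)$ by finitely many such neighbourhoods and by $\mathcal N$, to which we assign the vector $0$. A partition of unity gives a continuous map $\eta:\Sph(\cT^\perp)\to\cT\cap\ker C$ such that, for $q\in\cI(\psi)$,
\begin{equation}\label{eq:eta}
\psi^\top\hat A_q\eta(\psi)=\psi^\top A_q\eta(\psi)\le
\begin{cases}0,&\psi\in\mathcal N,\\-1,&\psi\notin\mathcal N.\end{cases}
\end{equation}
Take $s>\max\{|\hat A_qx|:q\in\cI,\ x\in\tilde\Omega\}$ and define
\[
x(\psi)=\tilde\Omega[\psi]+s\,\eta(\psi),\qquad
\Omega'=\conv\big(\Omega\cup\{x(\psi):\psi\in\Sph(\cT^\perp)\}\big).
\]
The set $\Omega'$ is compact, and $C\Omega'\subset\cO$ because $C\eta=0$. Let $\psi\in\Sph(\cT^\perp)$. Since $\psi$ is orthogonal to all values of $\eta$ and $\tilde\Omega$ is round, $\psi^\top x(\psi')<\psi^\top x(\psi)$ for $\psi'\ne\psi$. The points of $\Omega$ also give strictly smaller values. Hence $\Omega'[\psi]=\{x(\psi)\}$. By \eqref{eq:eta}, $\psi^\top\hat A_qx(\psi)<0$ for all $q\in\cI(\psi)$.
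\end{proof}

The passage from a convex set to matrices follows \cite{BMS07,BM15}. We call $H$ a \emph{generator} if its off-diagonal entries are non-negative and its columns sum to zero. Then $e^{tH}$ is column stochastic for $t\ge0$.

\begin{lemma}\label{lem:polytope}
Let $\Omega$ be inward on $\Sph(\R^n)$ and let $C\Omega\subset\cO$, where $\cO$ is open and convex. Then there are matrices $X$, $W_q$ and generators $H_q$ such that
\begin{equation}\label{eq:XWH}
(A_q+\beta I)X+B_qW_q=XH_q,\qquad q\in\cI,
\end{equation}
and such that the convex hull $\cP$ of the columns of $X$ satisfies $\Omega\subset\operatorname{int}\cP$ and $C\cP\subset\cO$.
\end{lemma}

\begin{proof}
Choose a round $\tilde\Omega$ that is inward on $\Sph(\R^n)$, with $\Omega\subset\operatorname{int}\tilde\Omega$ and $C\tilde\Omega\subset\cO$. Let $x\in\partial\tilde\Omega$ have the outer normal $\psi$, and let $q\in\cI$. There is $u$ with $\psi^\top(\hat A_qx+B_qu)<0$: take $u=0$ if $q\in\cI(\psi)$, and a large multiple of $-B_q^\top\psi$ otherwise. Since the normal is unique, there is $\tau>0$ with
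\begin{equation}\label{eq:euler}
x+\tau(\hat A_qx+B_qu)\in\operatorname{int}\tilde\Omega .
\end{equation}
The same pair $(u,\tau)$ works on a compact neighbourhood of $x$. By a finite covering, all the points \eqref{eq:euler} can be chosen in one compact set $\mathcal D\subset\operatorname{int}\tilde\Omega$.

Let the columns $x^i$ of $X$ be a finite subset of $\partial\tilde\Omega$, so dense that $\mathcal D\cup\Omega\subset\operatorname{int}\cP$. For each $i$ and $q$ we then have $x^i+\tau(\hat A_qx^i+B_qu)=X\pi$ with a probability vector $\pi$. Take $u$ as the $i$-th column of $W_q$, and $(\pi-e_i)/\tau$ as the $i$-th column of $H_q$, where $e_i$ is the $i$-th standard basis vector.
\end{proof}

The matrix $X$ has full row rank. For $0<\alpha<\beta$ and any $Y$ with $XY=I$, consider the linear controller
\begin{equation}\label{eq:dyn}
\dot x_c=(H_\sigma-\beta I)x_c+Y(A_\sigma+\alpha I)(x-Xx_c),\qquad u=W_\sigma x_c .
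\end{equation}
By \eqref{eq:XWH}, the closed loop in the coordinates $\xi=x-Xx_c$ and $x_c$ is
\begin{equation}\label{eq:cascade}
\dot\xi=-\alpha\xi,\qquad \dot x_c=(H_\sigma-\beta I)x_c+Y(A_\sigma+\alpha I)\xi .
\end{equation}
The transition matrices generated by $H_\sigma$ are column stochastic, so they do not increase the $1$-norm. Hence \eqref{eq:dyn} stabilises at rate $\alpha$.

\section{Main Results: Solvability of the tracking problems}\label{sec:main}

\subsection{Bounded undershoot}

\begin{theorem}[Exact structural test]\label{thm:main}
Let the switched system \eqref{eq:sys} satisfy Assumption~\ref{ass:ss}. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\cS^*=\R^n$.
\item[(ii)] For all $\alpha,\varepsilon>0$ there is a linear controller that stabilises at rate $\alpha$ and, started at $x_c(0)=0$, achieves \eqref{eq:shape}. In particular it is non-overshooting from all of $\mathcal X_\varepsilon$.
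\item[(iii)] Problem~\ref{prob:bounded} is solvable for every regular initial state.
\item[(iv)] Problem~\ref{prob:bounded} is solvable for $n$ linearly independent regular initial states.
\end{enumerate}
If $N=2$, they are also equivalent to
\begin{enumerate}
\item[(v)] Statement (ii) holds with a static feedback $u=F_\sigma x$.
\end{enumerate}
If (i) fails, Problem~\ref{prob:bounded} is unsolvable for every regular $x_0\notin\cS^*$, and the constant $\mu$ in \eqref{eq:envelope} has to grow at least linearly with $\alpha$.
\end{theorem}

\begin{proof}
The last assertion is Proposition~\ref{prop:limit}, and it gives (iv)$\Rightarrow$(i). Every regular state lies in some $\mathcal X_\varepsilon$, so (ii) implies (iii) with $\mu=2$. The regular states form a non-empty open set, so (iii)$\Rightarrow$(iv). Clearly (v)$\Rightarrow$(ii). For $N=2$, Propositions~\ref{prop:static} and~\ref{prop:pairs} give (i)$\Rightarrow$(v).

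It remains to prove (i)$\Rightarrow$(ii) for arbitrary $N$. Fix $\beta>\alpha$. Let $\Omega$ be the closed unit ball and $\cO=\{y:|y|<2\|C\|\}$. Let $j^*$ be the first index with $\cS_{j^*}=\R^n$. Apply Lemma~\ref{lem:extend} successively for $j=j^*-1,\dots,0$, with
\[
\cT=\cS_j,\qquad \cK=\Sph(\cS_{j+1}^\perp).
\]
In the first application $\cK$ is empty, and each application supplies the hypothesis of the next. We obtain a set that contains the unit ball, is inward on $\Sph(\R^n)$, and is mapped into $\cO$ by $C$. Lemma~\ref{lem:polytope} provides $X$, $W_q$ and $H_q$. As $\cP$ contains the standard basis of $\R^n$, we can choose a column stochastic $Y$ with $XY=I$.

Use the controller \eqref{eq:dyn} with $x_c(0)=0$, and let $b=\sqrt n\max_q\|A_q+\alpha I\|$. By \eqref{eq:cascade}, $\xi(t)=e^{-\alpha t}x_0$ and
\[
|x_c(t)|_1\le\int_0^te^{-\beta(t-s)}\,b\,e^{-\alpha s}|x_0|\,ds\le\frac{b}{\beta-\alpha}\,e^{-\alpha t}|x_0| .
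\]
The columns of $CX$ lie in $\cO$. Therefore
\[
|y(t)-e^{-\alpha t}y(0)|=|CXx_c(t)|\le\frac{2\|C\|\,b}{\beta-\alpha}\,e^{-\alpha t}|x_0| .
\]
Since $b$ does not depend on $\beta$, this is \eqref{eq:shape} for large $\beta$.
\end{proof}

\begin{remark}\label{rem:scope}
Condition (i) implies the same condition for each subsystem alone, which means that each subsystem is right invertible and has no invariant zeros \cite{TSH01}. This reflects the requirement that the whole state converge at every rate. If only one finite rate is required, Proposition~\ref{prop:static} still applies whenever its hypothesis holds, but we do not claim that this hypothesis is necessary. The gains in general grow without bound as $\varepsilon\to0$, and we give no bound on the order of \eqref{eq:dyn}.
\end{remark}

The next result explains the dimension assumption of \cite{WHSR} and extends it to any number of subsystems.

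\begin{cor}\label{cor:generic}
Let $m<n$. If $N(n-m)+p<n$, then $\cS^*=\R^n$ for Lebesgue almost all data $(A_q,B_q,C)_{q\in\cI}$. Otherwise $\cS^*\ne\R^n$ for almost all data. For $N=2$ the inequality reads $n+p<2m$.
\end{cor}

\begin{proof}
The matrix $U=[U_1\ \cdots\ U_N]$ has $\varrho=N(n-m)$ columns, and $\cS_1=\ker U^\top\ne\R^n$. For almost all $B_q$ and $C$, the matrix $[U\ \ C^\top]$ has full rank. Fix such data. If $\varrho+p\ge n$, then $\cS_1\cap\ker C=\{0\}$. Hence $\cS_2=\bigcap_\theta\cB_\theta=\cS_1$ and $\cS^*\ne\R^n$.

Let $\varrho+p<n$. Then there is a matrix $A$ with $U_q^\top A=U_q^\top A_q$ for all $q$. It satisfies $\im(A-A_\theta)\subset\cB_\theta$, and so $A(\cS^*\cap\ker C)\subset\Phi(\cS^*)=\cS^*$. Thus $\cW=(\cS^*)^\perp$ satisfies $\cW\subset\im U$ and $A^\top\cW\subset\cW+\im C^\top$. Choose a linear map of $\cW$ into itself that agrees with $A^\top$ modulo $\im C^\top$. If $\cW\ne\{0\}$, this map has a complex eigenvalue $s$. The $\varrho\times(n-p)$ pencil $U^\top(sI-A)|_{\ker C}$ then loses row rank at $s$.

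The leading coefficient of this pencil has full row rank. Its constant coefficient depends linearly and surjectively on $(A_1,\dots,A_N)$. In a suitable basis of $\ker C$ the pencil is therefore the Hautus matrix of an arbitrary pair with $\varrho$ states and $n-p-\varrho\ge1$ inputs. Almost every such pair is controllable, and then $\cW=\{0\}$.
\end{proof}

For pairs, the proofs amount to the following procedure.

\begin{alg}[Analysis and synthesis for two subsystems]\mbox{}

\noindent\emph{(Inputs):} A system \eqref{eq:sys} with $N=2$ that satisfies Assumption~\ref{ass:ss}, and $\alpha,\varepsilon>0$.

\noindent\emph{(Outputs):} Matrices $F_1,F_2$ that achieve \eqref{eq:shape}, or a proper subspace $\cS^*$.
\begin{enumerate}
\item Compute $\cS^*$ as in Remark~\ref{rem:compute}. If $\cS^*\ne\R^n$, stop. No controller solves Problem~\ref{prob:bounded} outside $\cS^*$.
\item Put $\beta=\alpha+1$. Choose $\delta$ as in the proof of Proposition~\ref{prop:static} with $2c_0\sqrt\delta\le\varepsilon$, and solve \eqref{eq:LMI}.
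\item Compute $F_1,F_2$ from \eqref{eq:PL} and \eqref{eq:F}. In the original coordinates apply $u=F_\sigma(x-x_{\rm ss})+u_{\sigma,\rm ss}$.
\end{enumerate}
\end{alg}

\subsection{Unrestricted undershoot}\label{sec:undec}

Let $\mathfrak C$ be the class of systems \eqref{eq:sys} with rational data, $N=2$, $p=1$, $B_1=B_2$ and $n+p<2m$ that have the following properties:
\begin{itemize}
\item both subsystems are right invertible and have no invariant zeros;
\item Assumption~\ref{ass:ss} holds for every reference;
\item for every $\alpha>0$ some static feedback stabilises at rate $\alpha$.
\end{itemize}

\begin{theorem}[Undecidability]\label{thm:undec}
No algorithm distinguishes the following two cases for systems in $\mathfrak C$, even if one of them is promised to hold and $n$ is bounded by a suitable absolute constant.
\begin{enumerate}
\item[(A)] Problem~\ref{prob:free} is solvable for every regular $x_0$, by stabilising linear controllers whose matrices and initial state may depend on $x_0$.
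\item[(B)] There is a non-empty open set of regular initial states from which every bounded controller overshoots, that is, gives $y(t)/y(0)<0$ for some $t$ and $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: an alternative for matrix products.} Take an instance $(M_1,M_2,c,v)$ of the problem in Lemma~\ref{lem:pfa}. The largest subspace of $\ker c^\top$ that is invariant under $M_1$ and $M_2$ is computable. Passing to the quotient by it does not change the numbers $c^\top M_wv$. So we may assume that the instance has dimension $d\le d_0$ and that
\begin{equation}\label{eq:obs}
\text{for every $\phi\in\R^d\setminus\{0\}$ there is a word $w$ with $c^\top M_w\phi\ne0$.}
\end{equation}
If now $v=0$, the answer is negative. Assume $v\ne0$ and put $M_3=vc^\top$. Multiply the three matrices by a positive rational number so that $\|M_j\|\le1/2$. From now on words are formed over $\{1,2,3\}$.

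Suppose that the instance has a positive answer, say $c^\top M_{w_*}v<0$. Given $\phi\ne0$, take $w$ from \eqref{eq:obs}. Then one of the numbers $c^\top M_w\phi$ and $c^\top M_{w_*}M_3M_w\phi$ is negative. By compactness of the sphere there is an integer $l$ such that
\begin{equation}\label{eq:yes}
\text{for every $\phi\ne0$ there is a word of length $|w|\le l$ with $c^\top M_w\phi<0$.}
\end{equation}
Suppose that the answer is negative. Each $c^\top M_wv$ is a positive multiple of a product of such numbers for words over $\{1,2\}$. Hence
\begin{equation}\label{eq:no}
c^\top M_wv\ge0\qquad\text{for all words $w$.}
\end{equation}
We construct a system in $\mathfrak C$ for which \eqref{eq:yes} implies (A) and \eqref{eq:no} implies (B).

\emph{Step 2: the system.} The state consists of vectors $z_0,\dots,z_3$ and $\eta_0,\dots,\eta_3$ in $\R^d$ and of two scalars $y$ and $\chi$. The output is $y$. The dynamics are
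\begin{equation}\label{eq:gadget}
\begin{aligned}
\dot z_0&=4z_0-\sum_{j=1}^3M_j^\top z_j+cy+g_{\sigma,0}\,\eta_0,\\
\dot z_j&=4z_j-z_0+g_{\sigma,j}\,\eta_j,\qquad j=1,2,3,\\
(\dot\eta,\dot y,\dot\chi)&=u,
\end{aligned}
\end{equation}
where $g_{1,j}=1$ and $g_{2,j}=-(j+1)$. Thus $n=8d+2$, $m=4d+2$ and $n+1<2m$. Both input matrices have the image $\cS_1=\{x:z=0\}$. For $\phi\in\R^d$ let $\phi^{(j)}\in\R^n$ be the vector that represents the functional $x\mapsto\phi^\top z_j$.

Let $\psi=\sum_j\phi_j^{(j)}\in\cS_1^\perp$, and suppose that $\psi^\top A_\theta$ vanishes on the $\eta$-directions. Then $(\theta_1-(j+1)\theta_2)\phi_j=0$ for all $j$, so at most one $\phi_j$ is non-zero. Consequently, with either $y$ or $\chi$ as the output,
\begin{equation}\label{eq:single}
\text{for $\cT\supset\cS_1$, every $\cT$-critical vector has the form $\phi^{(j)}$.}
\end{equation}

We check that the system lies in $\mathfrak C$. In the Rosenbrock matrix of either subsystem, the columns belonging to $u$, $\eta$ and $y$ form, after reordering, a square block triangular matrix with constant invertible diagonal blocks. So the Rosenbrock matrix has full row rank everywhere. The matrix that maps $z$ to $\dot z$ differs from $4I$ by at most $\sqrt3$ in norm. It is thus invertible, and every reference has a common steady state with $\eta=0$ and $u=0$.

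For stabilisability, regard $\chi$ as the output for the moment, and let $\cW=(\cS^*)^\perp$ for this output. By \eqref{eq:single}, $\cW$ is the direct sum of subspaces $\cW_0,\dots,\cW_3\subset\R^d$, one in each $z$-block and each spanned by critical vectors. Since $\chi$ does not enter the right-hand side of \eqref{eq:gadget}, a critical $\psi$ with weight $\theta$ satisfies $A_\theta^\top\psi\in\cW$. This gives
\[
c^\top\cW_0=\{0\},\qquad M_j\cW_0\subset\cW_j\subset\cW_0,\qquad j=1,2,3 .
\]
By \eqref{eq:obs}, $\cW=\{0\}$. Propositions~\ref{prop:static} and~\ref{prop:pairs} now provide static feedback of every rate. From here on the output is $y$ again.

\emph{Step 3: \eqref{eq:no} implies (B).} Let $\cG$ consist of $0$ and all vectors $(M_wv)^{(j)}$, where $w$ is any word and $0\le j\le3$. This set is compact because $|M_wv|\le2^{-|w|}|v|$. Put $\nu(x)=\max_{\psi\in\cG}\psi^\top x\ge0$.

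Let $x$ be a state with $y\ge0$, and let $\psi=\phi^{(j)}\in\cG$ attain $\nu(x)$. As $g_{1,j}$ and $g_{2,j}$ have opposite signs, there is $q$ with $g_{q,j}\phi^\top\eta_j\ge0$. We have $c^\top\phi\ge0$ by \eqref{eq:no}, and the vectors $\phi^{(0)}$ and $(M_i\phi)^{(i)}$ lie in $\cG$. Hence \eqref{eq:gadget} gives
\[
\psi^\top B_q=0,\qquad \psi^\top A_qx\ge4\nu(x)-3\nu(x)=\nu(x).
\]
Consider an initial state with $y(0)>0$ and $v^\top z_0(0)>0$, so that $\nu(x_0)>0$. Suppose that a bounded controller keeps $y\ge0$ for all switching signals. Lemma~\ref{lem:adversary} applies with $f=\nu$ and yields
\[
\nu(x(t_{i+1}))-K\tau\ge(1+\tau)\big(\nu(x(t_i))-K\tau\big).
\]
For $K\tau<\nu(x_0)$ the state is unbounded, a contradiction.

\emph{Step 4: \eqref{eq:yes} implies (A).} Fix $\alpha>0$ and a regular $x_0$. By symmetry we may assume $y(0)>0$. Put $\beta=\alpha+1$, $a=\beta+4$ and $\kappa=16a^2$, and write $t_-=\max\{-t,0\}$. For $s>0$ let
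\[
h(\phi)=s\sum_{|w|\le l}\kappa^{-|w|}\,(c^\top M_w\phi)_- .
\]
This is the support function of a finite sum of segments $Z\subset\R^d$, that is, $h(\phi)=\max_{z\in Z}\phi^\top z$. By \eqref{eq:yes}, $h(\phi)>0$ for $\phi\ne0$, so $0\in\operatorname{int}Z$. Choose $s$ so large that
\begin{equation}\label{eq:contain}
y(0)\le2as,\qquad z_0(0)\in\tfrac12Z,\qquad z_j(0)\in\tfrac1{8a}Z\quad(j=1,2,3).
\end{equation}
Appending one letter to each word shows that
\[
\sum_{j=1}^3h(M_j\phi)\ge\kappa\big(h(\phi)-s\,(c^\top\phi)_-\big).
\]
We divide by $8a$ and use $h(\phi)>0$. With $\mathcal J=[0,2as]$ we obtain
\begin{equation}\label{eq:key}
a\,h(\phi)-\frac1{8a}\sum_{j=1}^3h(M_j\phi)+\min_{y\in\mathcal J}\,y\,c^\top\phi<0\qquad\text{for }|\phi|=1 .
\end{equation}
This inequality is strict on a compact set. So \eqref{eq:contain} and \eqref{eq:key} remain true if we replace $Z$ by a slightly larger round set, $h$ by its support function, and $\mathcal J$ by $[y_*,2as]$ with a small $y_*\in(0,y(0)]$. We make these replacements.

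Let $\Omega$ be the convex hull of $x_0$ and the following states. They are indexed by unit vectors $\phi\in\R^d$, and all have $\eta=0$ and $\chi=0$.
\begin{itemize}
\item \emph{Type $0$:} all states such that $z_0=Z[\phi]$, $z_j\in\frac1{8a}Z[M_j\phi]$ for $j=1,2,3$, and $y$ minimises $y\,c^\top\phi$ over $\mathcal J$. Here $Z[0]=Z$.
\item \emph{Type $j\in\{1,2,3\}$:} the state with $z_j=\frac1{4a}Z[\phi]$, $z_0=\frac12Z[\phi]$, $y=y(0)$, and the other two $z$-blocks equal to zero.
\end{itemize}
These states form a compact set, and $C\Omega\subset\cO:=(0,\infty)$.

Let $|\phi|=1$. Since $Z$ is round and \eqref{eq:contain} holds, $\Omega[\phi^{(j)}]$ is the convex hull of the states of type $j$ with index $\phi$. At these states and for both $q$, the number $(\phi^{(j)})^\top(A_q+\beta I)x$ equals the left-hand side of \eqref{eq:key} if $j=0$, and equals $h(\phi)/4-h(\phi)/2$ if $j\ge1$. Both values are negative. So $\Omega$ is inward on the closed set $\cK$ of all unit vectors $\phi^{(j)}$.

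By \eqref{eq:single}, Lemma~\ref{lem:extend} applies with $\cT=\cS_1$. The resulting set is inward on $\Sph(\cS_1^\perp)$. It is also inward at every other unit vector $\psi$, because $\cI(\psi)$ is empty there. Lemma~\ref{lem:polytope} now gives \eqref{eq:XWH} with $x_0\in\cP$ and $C\cP\subset(0,\infty)$.

Start the controller \eqref{eq:dyn} at a probability vector $x_c(0)$ with $Xx_c(0)=x_0$. Then $\xi\equiv0$ in \eqref{eq:cascade}, and $e^{\beta t}x_c(t)$ remains a probability vector. Hence $x(t)\in e^{-\beta t}\cP$ and $y(t)>0$ for all $t$ and $\sigma$. As \eqref{eq:dyn} stabilises at rate $\alpha$, (A) holds.

An algorithm that distinguishes (A) from (B) would thus decide the problem of Lemma~\ref{lem:pfa}. Finally, $n\le8d_0+2$.
\end{proof}

\begin{remark}
Case (B) involves no convergence rate. So it is equally undecidable whether overshoot can be avoided from all regular initial states at one given rate, or at some unspecified rate. For \eqref{eq:gadget} with output $y$, every $\phi^{(j)}$ is $\cS_1$-critical, and therefore $\cS^*=\cS_1$. In case (A), Problem~\ref{prob:free} is then solvable for all regular initial states, while Problem~\ref{prob:bounded} is solvable for almost none.
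\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A pair that cannot be rectified}

Consider a triple integrator with a switching gain,
\[
\dot x_1=x_2,\qquad \dot x_2=g_\sigma x_3,\qquad \dot x_3=u,\qquad y=x_1,
\]
where $g_1,g_2$ are distinct and non-zero. The common steady state is $(r,0,0)$, and $n+p<2m$ fails. A common closed-loop eigenvector $v$ satisfies $v_2=\lambda_qv_1$ and $g_qv_3=\lambda_qv_2$ for $q=1,2$. This forces $\lambda_1=\lambda_2=0$, so no stabilising static feedback has even one common eigenvector.

Here $\cS_1$ is the $x_3$-axis. If $g_1g_2<0$, a convex combination of the gains vanishes and $\cS^*=\cS_1$, although each subsystem alone passes the test. If $g_1g_2>0$, then $\cS_2=\ker C$ and $\cS_3=\R^3$, so Theorem~\ref{thm:main}(v) applies.

For $(g_1,g_2)=(1,2)$, a feedback with a common left eigenvector can be given by hand. For $k>0$ let
\[
\ell=x_1+\frac{2x_2}{k}+\frac{x_3}{k^2},\qquad u=-k^2(\alpha\ell+x_2)-2kg_\sigma x_3 .
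\]
Then $\dot\ell=-\alpha\ell$. The variables $\zeta_1=x_1-\ell$ and $\zeta_2=-x_3/k^2$ satisfy $\dot\zeta_1=\frac k2(\zeta_2-\zeta_1)+\alpha\ell$ and $\dot\zeta_2=\dot\zeta_1-2kg_\sigma\zeta_2$. Hence
\[
\frac{d}{dt}|\zeta|^2\le-k|\zeta|^2+2\alpha\ell\,(\zeta_1+\zeta_2).
\]
Since $\zeta(0)=O(|x_0|/k)$, we obtain \eqref{eq:shape} with $\varepsilon=O(1/k)$ for fixed $\alpha$.

The example also shows that the thin cone excluded in \eqref{eq:X0} cannot be avoided. From $x_0=(0,-1,0)$ the output becomes negative at once. By continuity, any fixed linear controller with $x_c(0)=0$ overshoots from $(s,-1,0)$ for small $s>0$.

\subsection{Three subsystems}\label{sec:ex3}

Let $\phi_1,\phi_2,\phi_3\in\R^2$ be unit vectors with sum zero, and let $\phi_q^\perp$ be a unit normal of $\phi_q$. With $z\in\R^2$, scalars $\eta,y$ and output $y$, consider
\[
\dot z=\phi_\sigma\eta+\phi_\sigma^\perp u_1,\qquad \dot\eta=u_2,\qquad \dot y=u_3 .
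\]
We have $\cS_1=\{z=0\}$. At a vertex of $\Delta$ the subspace in \eqref{eq:Phi}, for $\cT=\cS_1$, contains the directions $\phi_q$ and $\phi_q^\perp$. At all other points $\cB_\theta=\R^4$. So $\cS_2=\R^4$ and Theorem~\ref{thm:main}(ii) holds.

On the other hand, \eqref{eq:LMI} requires $2\phi_q^\top Q_{z\eta}+2\beta\phi_q^\top Q_{zz}\phi_q<-3$ for the corresponding blocks of $Q$. Summing over $q$ contradicts $Q\succ0$. Thus Proposition~\ref{prop:pairs} does not extend to three subsystems.

\section{Conclusion}

For switched linear systems with a common output matrix, a common steady state and measured switching, we have characterised non-overshooting tracking at arbitrary rates with bounded undershoot. It is possible from all regular initial states if $\cS^*=\R^n$, and from almost none otherwise. Linear controllers suffice for any number of subsystems, and static feedback suffices for pairs. Without the bound on the undershoot, solvability is undecidable already for pairs. A computable structural condition for that problem can therefore be sufficient or necessary, but not both.

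Two questions remain open. We do not know whether static linear feedback suffices in Theorem~\ref{thm:main} for three or more subsystems. We also have no exact condition for the case in which only the output has to be fast, while the internal state may converge slowly.

\section{Appendix}

\begin{lemma}[{\cite[Section 2.7]{Sch14}}]\label{lem:round}
Round sets are dense, in the Hausdorff metric, among the non-empty compact convex subsets of a Euclidean space.
\end{lemma}

Applying this to a small closed neighbourhood of a compact convex set $\Omega$ gives round sets that are arbitrarily close to $\Omega$ and contain it in their interior.

For a word $w=j_1\cdots j_k$ we write $|w|=k$ and $M_w=M_{j_1}\cdots M_{j_k}$. The empty word gives the identity.

\begin{lemma}[\cite{BC03}]\label{lem:pfa}
There is an integer $d_0$ for which the following problem is undecidable. Given $M_1,M_2\in\mathbb Q^{d_0\times d_0}$ and $c,v\in\mathbb Q^{d_0}$, is there a word $w$ over $\{1,2\}$ with $c^\top M_wv<0$?
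\end{lemma}

In \cite{BC03} this is stated for probabilistic automata with two letters and a fixed number of states. There $M_1,M_2$ are stochastic, $v$ is a probability vector, and one asks whether $f^\top M_wv>\gamma$ for some $w$, where $f$ marks the accepting states and $\gamma$ is a rational threshold. With the column stochastic convention, the form above results from $c=\gamma(1,\dots,1)^\top-f$.

\end{document}
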